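# A Horde of Bernoulli Bandits: Posterior Sampling with Polylogarithmically Many Perturbed Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling scales to a large network of bandits when the posterior is a Gaussian Markov random field (GMRF), because one perturbed least-squares solve then yields a sample. We show that binary ratings need only polylogarithmically many such solves. Our main theorem concerns any Gaussian factor multiplied by $m$ affine functions, on the polyhedron where they are positive. From a warm start, we sample this density to total variation $\varepsilon$ with $O(\log^2(m/\varepsilon))$ solves, whatever the dimension, data or condition number.

We apply this to a gang of bandits with linear like-probabilities, features in the simplex, and a Laplacian prior with Beta(2,2) factors. On every weighted graph, the whole interaction of exact Thompson sampling can be reproduced to total variation $\varepsilon$ with polylogarithmically many solves per round. For $n$ users and $d$ features, initialization takes $\tilde O(\sqrt{nd})$ solves.

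We also treat logistic ratings. Every proper logistic posterior with a Gaussian or flat prior on $\mathbb R^D$ has covariance within a factor $1+O(\sigma^2\log 2D)$ of its inverse mean Hessian, where $\sigma^2$ is the largest posterior variance of a linear predictor. Given that Hessian and a warm start, $\tilde O(1+\sigma^4)$ solves suffice.

## 1 Introduction

Suppose a recommender system serves many users who are linked by a social network, and each recommendation earns a like or a dislike. The gang of bandits model [2] shares this feedback along the edges of the network. Vaswani, Schmidt and Lakshmanan [1] made the model scalable by reading it as a GMRF. Thompson sampling then takes one linear solve per round, with a randomly perturbed right-hand side [3]. They suggested that the same device could serve other Thompson sampling methods.

The posterior they sample treats ratings as Gaussian, although the rewards in their recommendation experiments are 0 or 1. With a Bernoulli likelihood the posterior is no longer a GMRF. Its dimension grows with the number of users, and its curvature is unbounded. A rough approximation is risky, since even a small constant inference error can cause linear regret [4].

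We show that sampling by perturbation extends to this posterior if the *weights* of the regression are perturbed along with its targets. There are three results.

1. A Gaussian factor times $m$ positive affine functions can be sampled from a warm start with $O(\log^2(m/\varepsilon))$ solves (Theorem 1). This class also contains posteriors for mixture proportions, posteriors for Poisson linear inverse problems with positive counts, and the log-barrier Gibbs distribution on any polytope. Every face of the support must carry one of the factors.
2. In the Beta–Bernoulli model of Section 3.1, one persistent chain reproduces the recommendations of exact Thompson sampling to any prescribed accuracy. The number of solves per round is polylogarithmic and does not depend on the edges or their weights (Theorem 2).
3. For logistic ratings, the Cramér–Rao inequality can be reversed up to a factor governed by the posterior variance of the predictors (Theorem 3). This gives a warm-start sampler with no dependence on the condition number, provided the mean Hessian is known approximately (Theorem 4).

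## 2 Related Work

**Bandits.** Bayesian regret bounds for Thompson sampling, such as [5], assume exact posterior samples. Implementations for binary feedback use Gaussian approximations or Markov chains [6]. Carrying a chain from one round to the next is a familiar device; see [7] for a recent analysis in logistic regression.

**Data augmentation.** Auxiliary variables that make a posterior conditionally Gaussian are classical, in both exact [8, 9] and approximate [10] forms. They have been combined with sampling by perturbation [11]. The mixing bounds of [12, 13] for probit and logistic augmentation can grow polynomially with the amount of data, and these chains are indeed slow on imbalanced data [13, 14]. Our augmentation is designed to reveal only logarithmically more information than the local curvature of the posterior.

**Log-concave sampling.** For the log-barrier Gibbs distribution in dimension $D$, Riemannian Hamiltonian Monte Carlo has a bound polynomial in $D$ and $m$ [15]. The Newton–Langevin diffusion converges at a dimension-free rate, but in continuous time [16]. The closest discrete methods are the non-Euclidean proximal sampler of [17] and the recent polytope sampler of [18]. The concentration step in [18] takes a parameter of order $\sqrt D$, while the localization parameter here is logarithmic. Theorem 1 also gives a bound for uniform distributions on polytopes, and we claim no priority for that by-product.

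For globally smooth potentials, [19] gives high-accuracy samplers with polynomial dimension dependence. The sampler of [20] has subpolynomial query complexity at constant condition number and accuracy, with unrestricted computation. For logistic regression, [21] achieves polylogarithmic dimension dependence, but pays for the condition number and an incoherence parameter.

**Borrowed ideas.** Deriving the spectral gap of a two-block sampler from a Poincaré inequality follows work on proximal samplers [17, 22]. Poisson auxiliary variables appear in [23]. Our initialization uses the annealing of [25]. Combining Bochner's identity with a Poincaré inequality for the gradient follows [27, 28].

## 3 Scaling up Bernoulli Bandits

We write $\mathrm{TV}$ for total variation distance and use $\tilde O$ to hide logarithmic factors. For a density $\pi$, put $V=-\log\pi$ and $H=\nabla^2V$. For a starting law $\nu$ and $M\ge1$, define
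$$\mathrm{cold}_M(\nu,\pi)=\nu\{d\nu/d\pi>M\},$$
where any singular part of $\nu$ is included. This is zero for an $M$-warm start. Running times count operations on real numbers.

### 3.1 Framework

In round $t$, a user $i_t\in\{1,\dots,n\}$ arrives with a set $\mathcal C_t$ of at most $K$ items. We recommend one item and observe a rating in $\{0,1\}$. The following model defines the posterior.

**Assumption 1.** Item features $x$ lie in the probability simplex of $\mathbb R^d$, and user preferences $w_i$ lie in $(0,1)^d$.

**Assumption 2.** User $i$ likes item $x$ with probability $w_i^\top x$.

**Assumption 3.** Let $L$ be the Laplacian of a graph with edge set $\mathcal E$ and nonnegative weights, and let $\lambda\ge0$. The prior density is proportional to
$$\exp\Big(-\tfrac\lambda2\,w^\top(L\otimes I_d)w\Big)\prod_{i,l}w_{il}(1-w_{il}).$$

The Beta factors take the place of the ridge term in [1]. With $\lambda=0$ and basis vectors as items, this is the classical Beta–Bernoulli bandit.

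Each rating multiplies the density by $w_i^\top x$ or $1-w_i^\top x$. The posterior therefore has the form
$$\pi(w)\propto \exp\big(-\tfrac12w^\top Qw+h^\top w\big)\prod_{j=1}^m s_j(w)^{\alpha_j},\qquad s_j(w)=a_j^\top w+b_j, \tag{1}$$
on $\mathcal P=\{w\in\mathbb R^D: s_j(w)>0\text{ for all }j\}$. After $t$ ratings, $D=nd$, $m=2nd+t$ and every $\alpha_j=1$. We study (1) for arbitrary $Q\succeq0$, $h$, $a_j$, $b_j$ and $\alpha_j\ge0$, assuming that it defines a probability density.

### 3.2 Connection to GMRFs

A **Gaussian draw** is a sample from a density proportional to
$$\exp\Big(-\tfrac12w^\top Qw+h^\top w-\tfrac12\sum_j\tau_j(a_j^\top w-y_j)^2\Big),\qquad \tau_j\ge0.$$
We allow $Q$ to be rescaled and $h$ to change between draws. If $Q=SS^\top$, a draw is the solution of one perturbed system [3]:
$$\Big(Q+\sum_j\tau_ja_ja_j^\top\Big)w=h+S\xi_0+\sum_j(\tau_jy_j+\sqrt{\tau_j}\,\xi_j)a_j, \tag{2}$$
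where $\xi_0$ and the $\xi_j$ are independent standard Gaussians.

Fix $k\ge16$ and put $\beta_j=\alpha_j+1$. Let $\mathrm{lg}$ equal $\log$ on $[\frac12,\infty)$, continued by its tangent line below $\frac12$. Define
$$g(\rho)=\tfrac k2(\rho-1)^2-(\rho-1)+\mathrm{lg}(\rho).$$

**One step of the sampler, from $w\in\mathcal P$.**

1. Independently for each $j$, draw $\rho_j>0$ with density proportional to $e^{-\beta_jg(\rho)}$. Set $\gamma_j=\rho_j/s_j(w)$.
2. Take one Gaussian draw from
$$q_\gamma(w')\propto\exp\Big(-\tfrac12w'^\top Qw'+h^\top w'-\tfrac k2\sum_j\beta_j\big(\gamma_js_j(w')-1-\tfrac1k\big)^2\Big).$$
3. Move to $w'$ if it lies in $\mathcal P$. Otherwise stay at $w$.

In the bandit model, $q_\gamma$ is a GMRF on the original user graph.

**Theorem 1.** *Let $\pi$ have the form (1), with every $\alpha_j\ge\alpha>0$, and put $\Lambda=1+1/\alpha$. For $M\ge1$ and $0<\varepsilon\le\frac12$, set*
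$$\ell=\log(2mM\Lambda/\varepsilon),\qquad k=512\,\ell,\qquad N=\lceil(1+4k\Lambda)\ell\rceil=O(\Lambda\ell^2).$$
*From any starting law $\nu$ on $\mathcal P$, the law $\nu_N$ after $N$ steps satisfies*
$$\mathrm{TV}(\nu_N,\pi)\le\varepsilon+\mathrm{cold}_M(\nu,\pi).$$
*If instead all $\alpha_j=0$ and $\mathcal P$ is bounded, the same holds with $\Lambda=16m$.*

*Proof sketch.* The logarithm in $g$ cancels the factor $s_j^{\alpha_j}$ exactly. Given $\gamma$, the posterior is therefore Gaussian wherever all $\gamma_js_j\ge\frac12$. A union bound over the factors shows that logarithmic $k$ makes the remaining region negligible. The Fisher information of $\gamma$ is at most $4k\Lambda H$, so the Brascamp–Lieb inequality gives a spectral gap of at least $1/(1+4k\Lambda)$. See Appendix A. ∎

### 3.3 Scalability

In the bandit model, the matrix in (2) is $\lambda L\otimes I_d$ plus a positive semidefinite block-diagonal matrix. This is the type of system solved in [1]. It can be solved in nearly linear time, up to a polynomial in $d$ [29]. The weighted incidence matrix supplies $S$, and step 1 takes constant expected time per factor.

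The first sample costs more than the later ones.

**Corollary 1.** *Suppose all $\alpha_j\ge1$ and the mode of $\pi$ is given. For $0<\varepsilon\le\frac12$, a sample within total variation $\varepsilon$ of $\pi$ takes $O(\sqrt D\log^3(2mD/\varepsilon))$ Gaussian draws.*

The proof is in Appendix B. The mode of the prior in Assumption 3 is the constant vector $\frac12$.

## 4 Bandit Algorithms

### 4.1 Thompson sampling

Initialize a state $\tilde w$ by applying Corollary 1 to the prior. In round $t$, recommend the item of $\mathcal C_t$ that maximizes $\tilde w_{i_t}^\top x$, with a fixed rule for ties. After observing the rating, update $\tilde w$ by running the sampler for the new posterior.

**Scalability:** The state has just been used to make a decision, so given the history it is no longer a posterior sample. It is still a warm start, and that is enough.

**Theorem 2.** *Define the posterior by Assumptions 1–3. Fix a horizon $T$ and $0<\varepsilon\le\frac12$. Let the environment choose users, sets of at most $K$ items, and binary ratings in any way, using the visible history and its own randomness. The algorithm can be tuned so that:*

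- *the law of the entire history is within total variation $\varepsilon$ of its law under exact Thompson sampling;*
- *it uses $O(\log^2(ndKT/\varepsilon))$ Gaussian draws per round, after $O(\sqrt{nd}\log^3(nd/\varepsilon))$ initial draws.*

*These guarantees also hold for an implementation in which each draw after $t$ ratings takes*
$$(n+|\mathcal E|+t)\cdot\mathrm{poly}\Big(d,\ \log\frac{nKT(1+\lambda\operatorname{Tr}L)}{\varepsilon}\Big)$$
*operations.*

*Proof sketch.* A recommendation takes one of only $K$ values, and a rating contributes one affine factor. Except with small probability, neither changes the density by more than a polynomial factor. Theorem 1 depends only logarithmically on that factor. See Appendix C. ∎

**Regret:** Regret is at most 1 per round. The expected regret is therefore within $\varepsilon T$ of that of exact Thompson sampling. With $\varepsilon=1/(2T)$, every expected regret bound for the exact algorithm transfers with an additive constant.

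### 4.2 Logistic ratings

Let $\phi(z)=\log(1+e^z)$. A logistic likelihood with a Gaussian or flat prior gives
$$\pi(w)\propto\exp\Big(-\tfrac12w^\top Qw+h^\top w-\sum_{j=1}^m\phi(a_j^\top w)\Big),\qquad w\in\mathbb R^D, \tag{3}$$
where $Q\succeq0$. Assume that $\pi$ is proper, and put
$$\Sigma=\mathrm{Cov}_\pi(w),\qquad \bar H=\mathbb E_\pi H,\qquad \sigma^2=\max_ja_j^\top\Sigma a_j.$$

The curvature $\phi''$ can be exponentially small, so the local Hessian alone does not keep a step short. Its average does, and the average has the same sparsity.

**Theorem 3.** *There is a universal constant $C$ such that every proper density (3) satisfies*
$$\bar H^{-1}\preceq\Sigma\preceq(1+C\sigma^2\log 2D)\,\bar H^{-1}.$$

**Theorem 4.** *Let $\pi$ be a proper density (3). Suppose we are given $\sigma$ and weights $p_j\ge0$ such that $P=Q+\sum_jp_ja_ja_j^\top$ satisfies $\frac12\bar H\preceq P\preceq2\bar H$. For $M\ge1$ and $0<\varepsilon\le\frac12$, there is a chain that takes any starting law $\nu$ to within total variation $\varepsilon+\mathrm{cold}_M(\nu,\pi)$ of $\pi$ using*
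$$O\big(\Lambda\log^2(2mM\Lambda/\varepsilon)\big)\ \text{Gaussian draws},\qquad \Lambda=(1+\sigma^2\log2D)^2.$$
*If $Q\succ0$, the same holds without $\sigma$ or the weights, with $\Lambda=1+\max_ja_j^\top Q^{-1}a_j$.*

An upper bound on $\sigma$ may be used in its place. Neither theorem restricts the size of the predictors $a_j^\top w$ or the balance of the labels.

*Proof sketch.* For Theorem 3, we apply Brascamp–Lieb to the Hessian itself, using $|\phi'''|\le\phi''$. For Theorem 4, each rating is replaced by a Poisson number of Gaussian pseudo-ratings. Their intensity is chosen, through the mean value property of holomorphic functions, to cancel the nonlinear part of $\phi$. See Appendix D. ∎

## 5 Discussion

For Bernoulli ratings with a linear mean, exact Thompson sampling can be simulated to high accuracy with polylogarithmically many solves per round of the kind used in the Gaussian model.

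The results have three limits. First, the polylogarithmic bound needs exponents bounded away from zero, and for hard constraints we obtain only $\tilde O(m)$ solves. Second, Theorem 2 reproduces the recommendations of Thompson sampling, but does not assert that successive hidden states are independent. Third, the logistic bound keeps a polynomial dependence on predictor variance, and its first form takes the weights as input.

We have not optimized constants or run experiments. Whether polylogarithmically many solves suffice for every logistic posterior is left open.

## References

1. S. Vaswani, M. Schmidt, L. V. S. Lakshmanan. Horde of bandits using Gaussian Markov random fields. AISTATS, 2017.
2. N. Cesa-Bianchi, C. Gentile, G. Zappella. A gang of bandits. NeurIPS, 2013.
3. G. Papandreou, A. Yuille. Gaussian sampling by local perturbations. NeurIPS, 2010.
4. M. Phan, Y. Abbasi-Yadkori, J. Domke. Thompson sampling and approximate inference. NeurIPS, 2019.
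5. G. Neu, J. Olkhovskaya, M. Papini, L. Schwartz. Lifting the information ratio. NeurIPS, 2022.
6. B. Dumitrascu, K. Feng, B. Engelhardt. PG-TS: Improved Thompson sampling for logistic contextual bandits. NeurIPS, 2018.
7. F. Di Gennaro, S. Chakraborty, N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.
8. J. Albert, S. Chib. Bayesian analysis of binary and polychotomous response data. JASA, 1993.
9. N. Polson, J. Scott, J. Windle. Bayesian inference for logistic models using Pólya–Gamma latent variables. JASA, 2013.
10. S. Kim, N. Shephard, S. Chib. Stochastic volatility: likelihood inference and comparison with ARCH models. Rev. Econ. Stud., 1998.
11. M. Kuric, M. Zach, A. Habring, M. Unser, T. Pock. The Gaussian latent machine. arXiv:2505.12836.
12. H. Lee, K. Zhang. Fast mixing of data augmentation algorithms. arXiv:2412.07999.
13. F. Ascolani, G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
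14. J. Johndrow, A. Smith, N. Pillai, D. Dunson. MCMC for imbalanced categorical data. JASA, 2019.
15. Y. T. Lee, S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. STOC, 2018.
16. S. Chewi, T. Le Gouic, C. Lu, T. Maunu, P. Rigollet, A. Stromme. Exponential ergodicity of mirror-Langevin diffusions. NeurIPS, 2020.
17. S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. COLT, 2023.
18. A. Gu, B. Shi, K. Tian, H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.
19. F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
20. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
21. Y. T. Lee, Z. Song, S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.
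22. Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
23. R. Zhang, C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. NeurIPS, 2019.
24. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
25. L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
26. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
27. D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. J. Funct. Anal., 2004.
28. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.
29. R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC, 2016.

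# Supplementary Material

For a positive definite matrix field $G$, say that $\pi$ satisfies $\mathrm{PI}(G,A)$ if
$$\mathrm{Var}_\pi f\le A\,\mathbb E_\pi[\nabla f^\top G^{-1}\nabla f]$$
for all locally Lipschitz $f\in L^2(\pi)$. We use the following published facts.

- **(F1)** If $V$ is $C^2$ with $H\succ0$ on an open convex support, then $\mathrm{PI}(H,1)$ holds [24].
- **(F2)** Marginals of log-concave functions are log-concave. A real random variable $X$ with a log-concave density satisfies $\Pr(X\ge\mathbb EX)\ge1/e$ [26].
- **(F3)** If $\pi$ is log-concave on a convex body partitioned into $S_1,S_2,S_3$, then $\pi(S_3)\ge d_\times(S_1,S_2)\pi(S_1)\pi(S_2)$. The cross-ratio distance $d_\times$ dominates the Hilbert distance $\log(1+d_\times)$ [26].
- **(F4)** Let $V$ be smooth and convex on $\mathbb R^D$, and put $\mathcal Lu=\nabla V\cdot\nabla u-\Delta u$. The functions $\mathcal Lu$ with $u\in C_c^\infty$ are dense among mean-zero functions in $L^2(\pi)$ (see [27]). They satisfy
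$$\mathbb E[f\mathcal Lu]=\mathbb E[\nabla f\cdot\nabla u],\qquad \mathbb E(\mathcal Lu)^2=\mathbb E\|\nabla^2u\|_F^2+\mathbb E[\nabla u^\top H\nabla u].$$
- **(F5)** A log-concave density on $\mathbb R^D$ with covariance $\Sigma$ satisfies $\mathrm{PI}(\Sigma^{-1},\kappa_D)$, where $\kappa_D=O(\log2D)$ [28].
- **(F6)** Suppose a positive definite matrix $J$ with $d\times d$ blocks satisfies $J_{ii}\succeq I_d\sum_{i'\ne i}\|J_{ii'}\|$. A randomized algorithm solves systems in $J$ to relative energy-norm error $\epsilon$. Its time is nearly linear in the number of nonzero blocks and polynomial in $d$ and $\log(1/\epsilon)$ [29, Theorem 1.2].

## A Proof of Theorem 1

Both samplers use the following lemma, which we prove at the end of this appendix.

**Lemma 1.** *Let $\pi$ be a positive density on an open convex set $\mathcal P$. Let $p(\omega\mid w)$ be a family of densities that can be differentiated in $w$ under the integral sign. For each $\omega$, let $q_\omega$ be a Gaussian density. Let $Z_\omega=\max_j|\zeta_{\omega,j}|$, where the $\zeta_{\omega,j}$ are finitely many affine functions, each of variance at most $1/16$ under $q_\omega$. Suppose that, for some $\delta\le1/3$:*

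1. *The Fisher information matrix of $p(\cdot\mid w)$ is at most $G(w)$, and $\mathrm{PI}(G,A)$ holds.*
2. *On $\{Z_\omega\le\frac12\}$, the ratio $\pi(w)p(\omega\mid w)/q_\omega(w)$ is within a factor $e^{\pm\delta}$ of a positive constant depending only on $\omega$.*
3. *Under the joint law $\pi(w)p(\omega\mid w)$, we have $\Pr(Z_\omega(w)>\frac14)\le\delta$.*

*Consider the chain that draws $\omega\sim p(\cdot\mid w)$, then $w'\sim q_\omega$, and moves if $w'\in\mathcal P$. Its law after $N$ steps satisfies*
$$\mathrm{TV}(\nu_N,\pi)\le\sqrt M\,e^{-N/(1+A)}+7NM\delta+\mathrm{cold}_M(\nu,\pi).$$
*If each step is implemented with total variation error at most $\delta'$ on average over $w\sim\pi$, the bound increases by at most $NM\delta'$.*

We apply the lemma with $\omega=\gamma$ and $\zeta_{\gamma,j}(w)=\gamma_js_j(w)-1$. Integrability of (1) implies $Q+\sum_ja_ja_j^\top\succ0$, so $q_\gamma$ is a proper Gaussian. Its precision dominates $k\gamma_j^2a_ja_j^\top$. Hence $\zeta_{\gamma,j}$ has variance at most $1/k\le1/16$.

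**The perturbations.** We have $g(1)=g'(1)=0$ and $k-4\le g''\le k$ almost everywhere. Thus
$$\tfrac{k-4}2(\rho-1)^2\le g(\rho)\le\tfrac k2(\rho-1)^2 .$$
Integrating over $\rho\ge1$ shows that the normalizing constant of $\rho_j$ is at least $\frac12\sqrt{2\pi/(\beta_jk)}$. Its density is therefore at most $2\sqrt{k/(k-4)}\le3$ times that of $\mathcal N(1,1/(\beta_j(k-4)))$. This gives a rejection sampler with at most three expected trials. It also gives
$$\mathbb E\rho_j^2\le\tfrac{13}4,\qquad \Pr(|\rho_j-1|>\tfrac14)\le6e^{-(k-4)/32}\le7e^{-k/32}.$$
Under the joint law, $\zeta_{\gamma,j}(w)=\rho_j-1$. Condition 3 therefore holds with $\delta=7me^{-k/32}$.

**Cancellation.** The density of $\gamma_j$ given $w$ is $s_je^{-\beta_jg(\gamma_js_j)}$ times a constant independent of $w$. If $\rho=\gamma_js_j\ge\frac12$, then $s_j>0$ and
$$s_j^{\alpha_j}\cdot s_je^{-\beta_jg(\rho)}=\gamma_j^{-\beta_j}\,e^{\beta_j/(2k)}\exp\Big(-\tfrac{k\beta_j}2\big(\rho-1-\tfrac1k\big)^2\Big).$$
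Multiplying over $j$ shows that the ratio in condition 2 is exactly constant.

**Fisher information.** The score is
$$\nabla_w\log p(\gamma\mid w)=\sum_j\big(1-\beta_j\rho_jg'(\rho_j)\big)\frac{a_j}{s_j}.$$
Integration by parts on $(0,\infty)$ has no boundary terms here, and gives
$$\mathbb E[\beta_j\rho_jg']=1,\qquad \mathbb E(\beta_j\rho_jg')^2=2+\beta_j\mathbb E[\rho_j^2g''].$$
The coefficients in the score are thus independent and centered, with variance $1+\beta_j\mathbb E[\rho_j^2g'']\le4k\beta_j$. The Fisher matrix is at most $4kG_0$, where
$$G_0=\sum_j\beta_j\,a_ja_j^\top/s_j^2.$$

Suppose all $\alpha_j\ge\alpha$. Then $H=Q+\sum_j\alpha_ja_ja_j^\top/s_j^2\succeq G_0/\Lambda$. By (F1), condition 1 holds with $G=4k\Lambda H$ and $A=4k\Lambda$.

Suppose instead that all $\alpha_j=0$ and $\mathcal P$ is bounded. The Hilbert norm of a tangent vector $v$ is at least $\max_j|a_j^\top v|/s_j\ge(v^\top G_0v/m)^{1/2}$. By (F3), the Cheeger constant of $\pi$ in the Riemannian metric $G_0$ is at least $1/(2\sqrt m)$. Cheeger's inequality gives $\mathrm{PI}(G_0,16m)$. Condition 1 now holds with $G=4kG_0$, and again $A=4k\Lambda$.

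**Parameters.** The choice of $N$ gives $\sqrt Me^{-N/(1+A)}\le\sqrt Me^{-\ell}\le\varepsilon/2$. Since $N\le5k\Lambda\ell$ and $\ell\ge\log4$,
$$7NM\delta\le245\cdot512\,\ell^2e^{-15\ell}\cdot\tfrac\varepsilon2\le\tfrac\varepsilon2 .$$
Lemma 1 now proves the theorem. ∎

**Proof of Lemma 1.** Let $\pi_\omega$ be the conditional law of $w$ given $\omega$. Let $\mathsf K$ be the exact Gibbs kernel, which uses $\pi_\omega$ in place of $q_\omega$, and let $\hat{\mathsf K}$ be the actual kernel.

*Step 1: the exact kernel has a spectral gap.* For bounded $U(\omega)$, put $f(w)=(\mathsf TU)(w)=\mathbb E[U\mid w]$. Then $\nabla f$ is the conditional covariance of $U$ with the score. By Cauchy–Schwarz, for every $v$,
$$(v^\top\nabla f)^2\le\mathrm{Var}(U\mid w)\,v^\top Gv.$$
Hence $\nabla f^\top G^{-1}\nabla f\le\mathrm{Var}(U\mid w)$. Condition 1 gives
$$\mathrm{Var}f\le A\,\mathbb E\,\mathrm{Var}(U\mid w)=A(\mathrm{Var}\,U-\mathrm{Var}f).$$
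So $\|\mathsf T\|^2\le A/(1+A)$ on mean-zero functions. The self-adjoint operator $\mathsf K=\mathsf T\mathsf T^*$ therefore contracts mean-zero functions in $L^2(\pi)$ by $A/(1+A)\le e^{-1/(1+A)}$.

*Step 2: the conditional laws are nearly Gaussian.* Put $e_\omega=\pi_\omega(Z_\omega>\frac14)$. We claim that
$$\mathrm{TV}(\pi_\omega,q_\omega)\le5e_\omega+2\delta. \tag{4}$$
This is trivial if $e_\omega>\frac12$. Otherwise, let $p_1,p_2,p_3$ be the $q_\omega$-probabilities of
$$\{Z_\omega\le\tfrac14\},\qquad\{\tfrac14<Z_\omega\le\tfrac12\},\qquad\{Z_\omega>\tfrac12\}.$$
By condition 2, $p_1>0$ and $p_2/p_1\le e^{2\delta}e_\omega/(1-e_\omega)\le4e_\omega$.

Apply (F1) under $q_\omega$ to $\chi=\min\{1,\max\{0,4Z_\omega-1\}\}$. The variance bound on the $\zeta_{\omega,j}$ gives
$$p_1p_3\le\mathrm{Var}_{q_\omega}\chi\le p_2,$$
and so $p_3\le4e_\omega$.

Conditioning on $\{Z_\omega\le\frac12\}$ thus changes $\pi_\omega$ by at most $e_\omega$ and $q_\omega$ by at most $4e_\omega$. The two conditioned densities agree within a factor $e^{\pm2\delta}$. This proves (4).

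Rejecting proposals outside $\mathcal P$ only moves mass from a set where $\pi_\omega$ has none, so it cannot increase the distance. Averaging (4) and using condition 3 gives
$$\mathbb E_{w\sim\pi}\mathrm{TV}\big(\hat{\mathsf K}(w,\cdot),\mathsf K(w,\cdot)\big)\le7\delta. \tag{5}$$

*Step 3: accumulating the errors.* Let $\nu'$ be the restriction of $\nu$ to $\{d\nu/d\pi\le M\}$, and let $c$ be its mass. Its density has $L^2(\pi)$ norm at most $\sqrt M$. By Step 1,
$$\|\nu'\mathsf K^N-c\pi\|_1\le\sqrt Me^{-N/(1+A)}.$$
Next,
$$\nu'\hat{\mathsf K}^N-\nu'\mathsf K^N=\sum_{i=0}^{N-1}\nu'\mathsf K^i(\hat{\mathsf K}-\mathsf K)\hat{\mathsf K}^{N-1-i}.$$
Since $\nu'\mathsf K^i\le M\pi$, each term contributes at most $7M\delta$ by (5). The discarded mass contributes at most $1-c=\mathrm{cold}_M(\nu,\pi)$. An inexact implementation adds $\delta'$ to (5), which gives the last claim. ∎

## B Proof of Corollary 1

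Let $\pi_\theta\propto e^{-\theta V}$. For $\theta\ge1$ this has the form (1) with exponents at least 1, so Theorem 1 applies with $\Lambda=2$.

**A start at low temperature.** Let $w^*$ be the mode and write $\|v\|^2=v^\top H(w^*)v$. We have $|a_j^\top v|/s_j(w^*)\le\|v\|$. For $\|v\|\le\frac12$, the point $w^*+v$ therefore lies in $\mathcal P$, and expanding the logarithms gives
$$\big|V(w^*+v)-V(w^*)-\tfrac12\|v\|^2\big|\le\|v\|^3.$$
Put
$$R^2=4D/\varepsilon,\qquad\theta_0=R^6,\qquad E=\{w:\|w-w^*\|\le R^{-2}\}.$$
On $E$, the function $\theta_0(V-V(w^*))$ is within 1 of its quadratic approximation. Outside $E$, convexity makes it at least $R^2/2-1\ge2D$. Convexity and integration by parts also give
$$\mathbb E_{\pi_{\theta_0}}\big[\theta_0(V-V(w^*))\big]\le\mathbb E_{\pi_{\theta_0}}\big[\theta_0\nabla V\cdot(w-w^*)\big]=D.$$
By Markov's inequality, $\pi_{\theta_0}(E)\ge\frac12$.

Start from $\mathcal N(w^*,(\theta_0H(w^*))^{-1})$, replacing a point outside $\mathcal P$ by $w^*$. This Gaussian has density at most $2e^2\pi_{\theta_0}$ on $E$, and mass at most $D/R^2=\varepsilon/4$ outside $E$. So $\mathrm{cold}_M\le\varepsilon/4$ for $M\ge15$.

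**Annealing.** Repeatedly replace $\theta$ by $\theta'=\max\{1,\theta(1-1/(2\sqrt D))\}$. Including $\theta_0$, this takes $I=O(\sqrt D\log(2D/\varepsilon))$ stages to reach 1.

Let $\mathcal Z(\theta)=\int e^{-\theta V}$. The function $(\theta,y)\mapsto\theta V(y/\theta)$ is jointly convex, so $\theta^D\mathcal Z(\theta)$ is log-concave by (F2). Consequently,
$$\mathbb E_{\pi_\theta}\frac{d\pi_\theta}{d\pi_{\theta'}}=\frac{\mathcal Z(2\theta-\theta')\mathcal Z(\theta')}{\mathcal Z(\theta)^2}\le\Big(1-\frac1{4D}\Big)^{-D}\le\frac43 .$$
Thus $\mathrm{cold}_M(\pi_\theta,\pi_{\theta'})\le4/(3M)$.

Run Theorem 1 at each stage with accuracy $\varepsilon/(4I)$ and $M=16I/\varepsilon$. Markov kernels do not increase total variation, so the errors add to at most $\varepsilon/4+\varepsilon/4+\varepsilon/12$. Each stage uses $O(\log^2(2mD/\varepsilon))$ draws. ∎

## C Proof of Theorem 2

Initialize to accuracy $\varepsilon/4$. Put $\eta=\varepsilon/(6KT)$, and in each round run Theorem 1 with accuracy $\eta$ and $M=\eta^{-2}$. The numbers of draws are as stated.

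**One round.** Fix the environment's randomness and the history before the recommendation in round $t$. Suppose the state has exactly the current posterior law $\pi$.

Let $p_x$ be the probability of recommending item $x$, and let $\nu_x\le\pi/p_x$ be the law of the state given that recommendation. The rating that $x$ would receive is now determined. It contributes a positive affine factor $s_x$, and the new posterior is $\pi_x=s_x\pi/\mathbb E_\pi s_x$. Hence
$$\frac{d\nu_x}{d\pi_x}\le\frac{\mathbb E_\pi s_x}{p_x\,s_x}.$$

By (F2), the function $r\mapsto\pi(s_x\ge r\,\mathbb E_\pi s_x)$ is log-concave. It equals 1 at $r=0$ and is at least $1/e$ at $r=1$. It follows that
$$\pi(s_x<\eta\,\mathbb E_\pi s_x)\le1-e^{-\eta}\le\eta.$$

We conclude that $p_x\,\mathrm{cold}_M(\nu_x,\pi_x)\le\eta$. This is immediate when $p_x<\eta$, and otherwise follows from the last two displays. By Theorem 1, the updated state is within total variation $(K+1)\eta$ of $\pi_x$, on average over the recommendation.

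**All rounds.** Let $\mathsf H_t$ be the process that uses fresh exact posterior samples in rounds $1,\dots,t$ and the chain afterwards. The algorithm is within $\varepsilon/4$ of $\mathsf H_1$, and $\mathsf H_T$ is exact Thompson sampling.

The processes $\mathsf H_t$ and $\mathsf H_{t+1}$ agree through round $t$. They differ only in how the next state is produced, and they evolve by the same rule from then on. Their histories therefore differ by at most $(K+1)\eta$. Summing over $t$ gives total error at most $\varepsilon/4+T(K+1)\eta$.

**Inexact solves.** Below, "polynomial" means polynomial in $n,d,K,T,1/\varepsilon$ and $1+\lambda\operatorname{Tr}L$. By the last claim of Lemma 1, it suffices to implement a step accurately when its input has the target law. That law is a posterior, or the prior raised to a polynomially bounded power $\theta\ge1$. Let $\tau$ be an inverse polynomial, to be chosen at the end.

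We first bound the slacks. Condition on all coordinates except $w_{il}$. On $(0,\frac12)$, the derivative of the negative log-density in $w_{il}$ is at most
$$\Gamma=\theta(\lambda L_{ii}+2t+2).$$
Indeed, likes contribute nonpositive terms, and a dislike contributes $x_l/(1-w_i^\top x)\le1/(1-w_{il})$.

The conditional density at any point of $(0,\frac14)$ is therefore at most $(\int_0^{1/4}e^{-\Gamma r}dr)^{-1}\le3\Gamma$. By symmetry, the same holds near 1. Every slack lies between $\min_{i,l}\min\{w_{il},1-w_{il}\}$ and 1. So, except with probability $\tau$, all slacks are at least an inverse polynomial.

Except with a further probability $\delta+\tau$, all $\rho_j$ lie in $[\frac34,\frac54]$ and the Gaussian perturbations are polynomially bounded. Write (2) as $JX=b$. The Beta factors then give $J\succeq I$, and both $\operatorname{Tr}J$ and $|b|$ are polynomially bounded.

The matrix $J$ meets the hypothesis of (F6). We compute $\hat X$ with
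$$|\hat X-X|\le|J\hat X-b|\le\tau^2/\sqrt{\operatorname{Tr}J}.$$
The residual can be checked, so repetition reduces the solver's failure probability to $\tau$. We abandon the step if its time budget is exceeded. Otherwise we propose
$$\hat X+\tau\xi/\sqrt{\operatorname{Tr}J},\qquad\xi\sim\mathcal N(0,I).$$

Replacing $\hat X$ by $X$ changes the law of this proposal by at most $\tau$, by comparing two translated Gaussians. The result is a Gaussian with the correct mean and covariance $J^{-1}+\tau^2I/\operatorname{Tr}J$. Its relative entropy from the desired Gaussian is
$$\tfrac12\sum_i\big(e_i-\log(1+e_i)\big)\le\tau^4/4,$$
where the $e_i$ are the eigenvalues of $\tau^2J/\operatorname{Tr}J$. By Pinsker's inequality, the step has total error $\delta'\le\delta+O(\tau)$.

By Appendix A, $NM\delta$ is at most $1/14$ of the accuracy requested in a call to Theorem 1. A small enough inverse polynomial $\tau$ thus at most doubles that accuracy parameter. The initial Gaussian of Appendix B is handled in the same way. The total error is at most $\varepsilon/2+T(K+2)\eta\le\varepsilon$.

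Forming the system takes $(n+|\mathcal E|+t)\,\mathrm{poly}(d)$ operations, and (F6) gives the stated time. ∎

## D Logistic Ratings

We use $0<\phi''\le\frac14$ and $|\phi'''|\le\phi''$. Properness of (3) implies $H\succ0$.

**Proof of Theorem 3.** Change coordinates linearly so that $\Sigma=I$. Then $|a_j|\le\sigma$. Write $\bar w=\mathbb Ew$. Integration by parts gives
$$\mathbb E[\nabla V\nabla V^\top]=\bar H,\qquad \mathbb E[\nabla V(w-\bar w)^\top]=I.$$
Cauchy–Schwarz yields $\bar H\succeq I$. This is the classical half of the theorem.

For the other half, fix a unit vector $e$. Put $F(w)=H(w)e$ and $\mu=e^\top\bar He$. Cauchy–Schwarz shows that, for any coefficients $c_j$,
$$\Big(\sum_jc_ja_j\Big)^\top H^{-1}\Big(\sum_jc_ja_j\Big)\le\sum_j\frac{c_j^2}{\phi''(a_j^\top w)}.$$
The $i$-th coordinate of $F$ has gradient $\sum_j\phi'''(a_j^\top w)(a_j^\top e)\,a_{ji}\,a_j$. Apply (F1) to each coordinate and sum:
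$$\mathbb E|F-\mathbb EF|^2\le\sum_j\mathbb E[\phi''(a_j^\top w)]\,(a_j^\top e)^2|a_j|^2\le\sigma^2\mu. \tag{6}$$

For $u\in C_c^\infty$, (F5) gives $\mathbb E|\nabla u-\mathbb E\nabla u|^2\le\kappa_D\mathbb E\|\nabla^2u\|_F^2$. Together with (6) and (F4), this yields
$$\begin{aligned}
\mathbb EF\cdot\mathbb E\nabla u&=\mathbb E[e^\top H\nabla u]-\mathbb E[(F-\mathbb EF)\cdot(\nabla u-\mathbb E\nabla u)]\\
&\le\sqrt\mu\,\Big(\sqrt{\mathbb E[\nabla u^\top H\nabla u]}+\sigma\sqrt{\kappa_D\,\mathbb E\|\nabla^2u\|_F^2}\Big)\\
&\le\sqrt{\mu\,(1+\kappa_D\sigma^2)\,\mathbb E(\mathcal Lu)^2}.
\end{aligned}$$

By (F4), we may let $\mathcal Lu\to e^\top(w-\bar w)$ in $L^2(\pi)$. Then $\mathbb E(\mathcal Lu)^2\to1$ and $\mathbb E\nabla u=\mathbb E[(w-\bar w)\mathcal Lu]\to e$. The left side tends to $\mu$, so $\mu\le1+\kappa_D\sigma^2$. ∎

**Proof of Theorem 4.** We construct a sampler whenever $\mathrm{PI}(P,A_0)$ holds and $\max_ja_j^\top P^{-1}a_j\le v$. The two cases of the theorem correspond to the following choices.

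- For $\frac12\bar H\preceq P\preceq2\bar H$, Theorem 3 and (F5) allow $v=2\sigma^2$ and $A_0=2\kappa_D(1+\kappa_D\sigma^2)$.
- For $P=Q\succ0$, (F1) allows $A_0=1$ and $v=\max_ja_j^\top Q^{-1}a_j$.

We may assume $v>0$, since otherwise $\pi$ is Gaussian.

*The auxiliary variables.* Given $w$, draw $y\sim\mathcal N(w,(kvP)^{-1})$. Put $c_j=a_j^\top y$ and $B_j=2\phi''(c_j)\le\frac12$. Define
$$\psi_j(\zeta)=\phi(c_j)+\phi'(c_j)(\zeta-c_j)-\phi(\zeta),$$
which is holomorphic for $|\operatorname{Im}\zeta|<\pi$.

We have $\phi''(\zeta)=1/(4\cosh^2(\zeta/2))$, and $|\cosh(a+\mathrm ib)|\ge\cosh a\,|\cos b|$ for real $a,b$. On the complex disc $|\zeta-c_j|\le1$, it follows that
$$|\phi''(\zeta)|\le\frac{e}{\cos^2(1/2)}\,\phi''(c_j)\le4\phi''(c_j),\qquad\text{and hence}\qquad|\psi_j(\zeta)|\le B_j.$$
Let $\bar\psi_j$ equal $\operatorname{Re}\psi_j$ on this disc and zero elsewhere.

Independently for each $j$, draw a Poisson$(2B_j)$ number of points
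$$\zeta=a_j^\top w+(\xi+\mathrm i\xi')/\sqrt k,$$
with independent standard normals $\xi,\xi'$. Keep the real part of each point with probability $\frac12+\bar\psi_j(\zeta)/(2B_j)$. Call the retained set $\Pi_j$, and let $\omega=(y,\Pi_1,\dots,\Pi_m)$.

By thinning, $\Pi_j$ is a Poisson process on $\mathbb R$ with intensity
$$r_j(z)\,\mathcal N(z;a_j^\top w,1/k),\qquad r_j(z)=B_j+\mathbb E\bar\psi_j(z+\mathrm i\xi'/\sqrt k)\in[0,2B_j].$$
Given $y$, the function $r_j$ does not depend on $w$. The total intensity is
$$I_j(w)=B_j+\mathbb E\bar\psi_j\big(a_j^\top w+(\xi+\mathrm i\xi')/\sqrt k\big).$$

*Cancellation.* Suppose $|a_j^\top w-c_j|\le\frac12$. Every circle of radius at most $\frac12$ about $a_j^\top w$ lies in the disc. The average of $\bar\psi_j$ over such a circle is $\psi_j(a_j^\top w)$. The complex Gaussian is rotation invariant, and its radius exceeds $\frac12$ with probability $e^{-k/8}$. Therefore
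$$|I_j(w)-B_j-\psi_j(a_j^\top w)|\le2B_je^{-k/8}\le e^{-k/8}.$$

As a function of $w$, the likelihood of $\Pi_j$ is proportional to
$$e^{-I_j(w)}\prod_{z\in\Pi_j}e^{-k(a_j^\top w-z)^2/2}.$$
The function $\phi+\psi_j$ is affine. Condition 2 of Lemma 1 thus holds with error $me^{-k/8}$, for $\zeta_{\omega,j}(w)=a_j^\top w-c_j$ and
$$q_\omega(w)\propto\exp\Big(-\tfrac12w^\top Qw+h^\top w-\tfrac{kv}2(w-y)^\top P(w-y)-\sum_j\phi'(c_j)a_j^\top w-\tfrac k2\sum_j\sum_{z\in\Pi_j}(a_j^\top w-z)^2\Big).$$

The precision of $q_\omega$ dominates $kvP$, so each $\zeta_{\omega,j}$ has variance at most $1/k$ under $q_\omega$. Under the joint law, $a_j^\top w-c_j$ is a centered Gaussian of variance at most $1/k$. Conditions 2 and 3 both hold with $\delta=2me^{-k/32}$.

*Fisher information.* The variable $y$ contributes $kvP$. Given $y$, the process $\Pi_j$ contributes
$$\Big(\int r_j(z)\,k^2(z-a_j^\top w)^2\,\mathcal N(z;a_j^\top w,1/k)\,dz\Big)a_ja_j^\top\preceq4k\,\phi''(c_j)\,a_ja_j^\top .$$
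For $k\ge16$,
$$\mathbb E[\phi''(c_j)\mid w]\le\phi''(a_j^\top w)\,\mathbb Ee^{|c_j-a_j^\top w|}\le2\phi''(a_j^\top w).$$
The total Fisher matrix is therefore at most $G=k(vP+8H)$. By Lemma 2 below, condition 1 holds with $A=k(vA_0+8)$.

*Parameters.* Put
$$\ell=\log\big(2mM(vA_0+8)/\varepsilon\big),\qquad k=512\,\ell,\qquad N=\lceil(1+A)\ell\rceil.$$
The calculation in Appendix A bounds the error by $\varepsilon+\mathrm{cold}_M(\nu,\pi)$. Each step takes two Gaussian draws, and $vA_0+8=O(\Lambda)$ in both cases. ∎

**Lemma 2.** *Let $V$ be smooth and convex on $\mathbb R^D$, and suppose $\mathrm{PI}(P,A_0)$ holds for a constant matrix $P$. Then $\mathrm{PI}(aP+bH,\ aA_0+b)$ holds for all $a,b>0$.*

*Proof.* Choose coordinates in which $P=I$, and let $u\in C_c^\infty$. By (F4),
$$\mathbb E|\nabla u|^2=\mathbb E[(u-\mathbb Eu)\mathcal Lu]\le\sqrt{A_0\,\mathbb E|\nabla u|^2\;\mathbb E(\mathcal Lu)^2}.$$
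Thus $\mathbb E|\nabla u|^2\le A_0\mathbb E(\mathcal Lu)^2$. Also by (F4), $\mathbb E[\nabla u^\top H\nabla u]\le\mathbb E(\mathcal Lu)^2$. With $G=aI+bH$, Cauchy–Schwarz gives
$$\big(\mathbb E[f\mathcal Lu]\big)^2=\big(\mathbb E[\nabla f\cdot\nabla u]\big)^2\le(aA_0+b)\,\mathbb E[\nabla f^\top G^{-1}\nabla f]\;\mathbb E(\mathcal Lu)^2 .$$
Letting $\mathcal Lu\to f-\mathbb Ef$ in $L^2(\pi)$ proves the lemma. ∎
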